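# DISTRIBUTION-FREE POINTWISE CONVERGENCE OF THE RANDOM BIN DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The random bin density estimate cuts the sample space at sample quantiles, one coordinate after another, so that the bins hold nearly equal numbers of training samples. Its pointwise consistency has been known under continuity assumptions on the density. This report determines, in every dimension, exactly which nonrandom sequences of bin numbers make the estimate converge for every density at almost every point where the density is positive.

For convergence in probability, it is necessary and sufficient that the bin numbers and the number of samples per bin tend to infinity, and that the vectors of bin numbers, rounded to powers of two, form finitely many chains. The same conditions give convergence in the mean of every order. Convergence with probability one holds if and only if a series condition is added. This condition is met whenever the number of samples per bin grows faster than $\log\log n$.

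In one and two dimensions the results extend to almost every point where the density is zero. An example shows that this extension is false in three or more dimensions.

## CHAPTER I. INTRODUCTION

### I.1 Pointwise Convergence Problem

A sequential probability ratio test (SPRT) formed from training samples evaluates density estimates at the observations to be classified. The report [1] introduced the random bin estimate for this purpose. Its main result, Theorem 2 of [1], concerns $n$ scalar samples and $k$ bins. If $k\to\infty$ and $k/n\to0$, the estimate converges in probability at any point near which the density is positive and continuously differentiable.

Appendix IV.1 of [1] leaves open convergence in mean square and with probability one. Appendix VI.1 defines the multidimensional estimate but gives no convergence conditions, and it raises the concern that the bins may be long and thin. These questions are treated here for an arbitrary density.

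### I.2 Survey of Earlier Results

The bins are statistically equivalent blocks in the sense of Tukey [2]. The closest pointwise results are those of Gessaman [3] and Van Ryzin [4]. Gessaman shows consistency of a multidimensional estimate of this type at points where the density is continuous and positive. Van Ryzin shows weak and strong consistency of scalar order statistic histograms at continuity points.

For arbitrary densities, the established theory concerns integrated error. Abou-Jaoude [5] treats the scalar estimate. Lugosi and Nobel [6] give general sufficient conditions for almost sure $L_1$ convergence of data-dependent histograms, and Jensen, Merle and Prohl [7] apply these to Gessaman's rule. Convergence in $L_1$ does not imply convergence at almost every point. Bettinger, Portier and Saumard [8] relate cell shape to pointwise rates in regression, under smoothness assumptions.

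Several ideas used below come from other settings. The $\log\log n$ threshold appears in Kiefer [9] for extreme sample quantiles and in Deheuvels [10] for kernel estimates. The series condition has the form of Prokhorov's criterion for the strong law. The chain condition is due to Stokolos [11], who shows that it characterizes the translation invariant families of boxes whose maximal operator is of weak type $(1,1)$; see also [12]. Section IV.2 adapts his construction with Rademacher functions. That theory does not apply directly here, since the shapes of the bins depend on the density and on the samples. Section V.1 uses the minimal function of Cruz-Uribe and Neugebauer [13].

### I.3 Outline of the Report

Chapter II defines the estimate and states the main theorem. Chapter III proves sufficiency of the conditions, and Chapter IV proves necessity. Chapter V treats points of zero density. Chapter VI applies the results to the estimated SPRT.

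## CHAPTER II. RANDOM BIN MODEL IN $s$ DIMENSIONS

### II.1 Presentation of the Estimate

Let $X_1,X_2,\dots$ be independent, with law $\mu$ and density $f$ on $\mathbb R^s$. Write $x^{(i)}=(x_1,\dots,x_i)$, and let $\mu_i$ and $f_i$ be the law and density of the first $i$ coordinates. A box is a product of intervals. The symbol $|\cdot|$ and the words "almost every" refer to Lebesgue measure.

For each large $n$, nonrandom positive integers $k_i=k_i(n)$, $1\le i\le s$, are given. They count bins rather than quantiles. Put
$$K_i=k_1\cdots k_i,\qquad m_n=n/K_s .$$
It is assumed throughout that $m_n\ge 2s-1$, so that the following construction is possible.

As in [1], $N$ ordered scalars $y_1<\dots<y_N$ divide the line into $k$ intervals by cuts at
$$y_{\lfloor jN/k\rfloor+1},\qquad j=1,\dots,k-1.$$
Each open interval then holds between $N/k-2$ and $N/k$ of the scalars. The first coordinates of $X_1,\dots,X_n$ divide $\mathbb R^s$ in this way into $k_1$ slabs. The second coordinates of the samples inside each slab divide it into $k_2$ parts, and so on. Samples lying on a cut are not used at later stages.

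A fixed point $x$ lies with probability one in an open bin $I_1\times\dots\times I_s$. The estimate is
$$\hat f_n(x)=\frac1{K_s|I_1|\cdots|I_s|},\tag{II.1}$$
which is zero if the bin is unbounded. With $A_i=I_1\times\dots\times I_i$, define
$$L_i=k_i|I_i|,\qquad P_i=L_1\cdots L_i,\qquad V_i=K_i\mu_i(A_i),\qquad W_i=V_i/V_{i-1},$$
where $P_0=V_0=1$. Thus $L_i$ is a normalized side, $W_i$ is a normalized conditional coverage, and $\hat f_n(x)=1/P_s$. The number $N_i$ of samples whose first $i$ coordinates lie in $A_i$ satisfies
$$n/K_i-2i\le N_i\le n/K_i .\tag{II.2}$$

### II.2 Conditions on the Bin Numbers

The *class* of $n$ is the vector
$$c=(c_0,\dots,c_s)=(\lfloor\log_2n\rfloor,\lfloor\log_2k_1\rfloor,\dots,\lfloor\log_2k_s\rfloor),$$
and its *shape* is $(c_1,\dots,c_s)$. Let $\mathcal C$ and $\mathcal A$ be the sets of distinct classes and shapes that occur. Put $m(c)=2^{c_0-c_1-\dots-c_s}$, so that
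$$2^{-s}m(c)<m_n<2m(c)$$
for $n$ in class $c$. A chain is a set of vectors totally ordered by coordinatewise comparison. The conditions are:

**(A)** $k_i(n)\to\infty$ for every $i$, and $m_n\to\infty$.

**(B)** $\mathcal A$ is a union of finitely many chains.

**(C)** $\sum_{c\in\mathcal C}e^{-\varepsilon m(c)}<\infty$ for every $\varepsilon>0$.

### II.3 Statement of the Convergence Theorem

**Theorem 1:** Let $s\ge1$.

(a) The following are equivalent.

 i) Conditions (A) and (B) hold.

 ii) For every density $f$, $\hat f_n(x)\to f(x)$ in probability at almost every $x$ with $f(x)>0$.

 iii) For every density $f$, at almost every $x$ with $f(x)>0$, $E|\hat f_n(x)-f(x)|^r\to0$ for all $r>0$.

(b) The following are equivalent.

 i) Conditions (A), (B) and (C) hold.

 ii) For every density $f$, $\hat f_n(x)\to f(x)$ with probability one at almost every $x$ with $f(x)>0$.

Condition (B) is automatic for $s=1$ and for $k_1=\dots=k_s$. It also holds if every $k_i(n)$ is nondecreasing, however unequal the rates of growth. Thin bins are therefore no obstacle in themselves. On the other hand, the choice
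$$k_1=\lfloor n^{(2+\sin n)/8}\rfloor,\qquad k_2=\lfloor n^{(2-\sin n)/8}\rfloor$$
satisfies (A) and (C) but not (B).

At most $(j+1)^s$ classes have $c_0=j$. Hence (C) follows from
$$m_n/\log\log n\to\infty .\tag{II.3}$$
If $m_n$ is within constant factors of a nondecreasing sequence $u_n$, then (C) is equivalent to (II.3). Indeed, (C) makes the nonincreasing sequence $\exp(-\varepsilon u_{2^j})$ summable, so it is $o(1/j)$ for every $\varepsilon>0$.

## CHAPTER III. CONVERGENCE OF THE ESTIMATE

This chapter develops three lemmas and then proves the sufficiency parts of Theorem 1. Constants denoted by $C$ may depend on $f$, $x$ and the sequence of bin numbers, but not on $n$. For a binomial variable $Z$ with mean $\lambda$, the Chernoff bounds
$$\Pr(Z\ge a)\le(e\lambda/a)^a\quad(a\ge\lambda),\qquad \Pr(Z\le\lambda/2)\le e^{-\lambda/8}\tag{III.1}$$
will be used.

### III.1 Sides of the Bin

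For $B\subset\mathbb R^i$, let $B/k$ be the set obtained by dividing coordinate $j$ by $k_j$, for each $j\le i$.

**Lemma 1:** Assume (A). Let $\varphi_0=1$, let $\varphi_1,\dots,\varphi_{s-1}\in(0,\infty)$, and let $\varphi_s\in[0,\infty)$. Suppose that
$$K_i\,\mu_i(x^{(i)}+B/k)\to\varphi_i|B|\tag{III.2}$$
for each $i$ and each bounded box $B\subset\mathbb R^i$. Then $L_i\to\varphi_{i-1}/\varphi_i\in(0,\infty]$ for each $i$, and $\hat f_n(x)\to\varphi_s$, in probability. Under (C) these limits hold with probability one.

**Proof:** If a sequence of measures converges to a multiple of Lebesgue measure on each box with rational vertices, then it converges uniformly over the boxes in any bounded set. This follows by approximating from inside and outside on a fine grid. In particular, (III.2) is uniform in this sense.

Define
$$\nu_{n,i}(B)=\frac{K_i}{n}\,\#\{j\le n:X_j^{(i)}\in x^{(i)}+B/k\}.$$
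Suppose first that, along some sequence of $n$ and for a given realization of the samples,
$$\nu_{n,i}(B)\to\varphi_i|B|\quad\text{for all }i\text{ and all rational boxes }B.\tag{III.3}$$
The limits of the $L_i$ along this sequence follow by induction on $i$. The rescaled copy of $A_i$ contains the origin and has sides $L_1,\dots,L_i$. By (II.2), its $\nu_{n,i}$-measure is between $1-2i/m_n$ and $1$. Fix $R$ and shorten its last side to length $\min(L_i,R)$, keeping the origin inside. By uniform convergence and the induction hypothesis, the shortened box has measure
$$(\varphi_i/\varphi_{i-1})\min(L_i,R)+o(1).$$
This quantity is at most $1$, and it is $1-o(1)$ whenever $L_i\le R$. If $\varphi_i>0$, taking $R>\varphi_{i-1}/\varphi_i$ gives the stated limit. If $\varphi_i=0$, then for every $R$ eventually $L_i>R$.

Now $\nu_{n,i}(B)$ has mean tending to $\varphi_i|B|$ and variance $O(1/m_n)$. Every subsequence therefore has a further subsequence along which (III.3) holds with probability one. This proves convergence in probability.

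Assume (C). For $c\in\mathcal C$, define a measure on $(0,\infty)\times\mathbb R^i$ by
$$Z_c(T\times B)=2^{c_1+\dots+c_i-c_0}\,\#\{j:\ j2^{-c_0}\in T,\ X_j^{(i)}\in x^{(i)}+2^{-c}B\},$$
where $2^{-c}$ multiplies coordinate $l$ by $2^{-c_l}$. Fix a rational box $T\times B$. The uniform form of (III.2) shows that $EZ_c(T\times B)\to\varphi_i|T||B|$ as $c_0\to\infty$. The count is binomial, and $2^{c_0-c_1-\dots-c_i}\ge m(c)$. Bernstein's inequality therefore gives
$$\Pr\big(|Z_c(T\times B)-EZ_c(T\times B)|>\varepsilon\big)\le2e^{-\gamma m(c)},$$
with $\gamma>0$ independent of $c$.

By (C) and the Borel–Cantelli lemma, with probability one $Z_c$ converges on all rational boxes, and hence uniformly over boxes in bounded sets. For $n$ in class $c$, take $T=(0,n2^{-c_0}]$ and multiply coordinate $l$ of $B$ by $2^{c_l}/k_l$. This gives (III.3) along the full sequence. ∎

The argument for convergence in probability applies to any sequence of sample sizes and bin numbers satisfying (A). Since $N_{i-1}/k_i\ge m_n-2s$, its scalar case has the following consequence.

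**Property (U):** Assume (A), and let $0<x_i<1$. Suppose that coordinate $i$ is uniform on $(0,1)$ and independent of the preceding coordinates. Then, conditionally on the first $i-1$ coordinates of all the samples, $L_i\to1$ in probability.

### III.2 Averages over Boxes

**Lemma 2:** Assume (A) and (B). Let $h\ge0$ be integrable on $\mathbb R^i$, where $i\le s$. For almost every $y$,
$$K_i\int_{y+B/k}h\to h(y)|B|\quad\text{for every bounded box }B.\tag{III.4}$$
Also, for almost every $y$ there is a constant $C$ such that, for all $n$ and all bounded open boxes $J=J_1\times\dots\times J_i$ containing $y$,
$$\int_Jh\le C\Big(1+\max_j\big|\log(k_j|J_j|)\big|\Big)^{i+1}|J|.\tag{III.5}$$

**Proof:** Let $\mathcal A$ be a union of $w$ chains. For $\ell\in\mathbb Z^i$, let $M_\ell h(y)$ be the supremum, over $a\in\mathcal A$, of the average of $h$ on the box with center $y$ and half-sides $2^{\ell_j-a_j}$.

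From finitely many boxes belonging to one chain, select disjoint boxes greedily, largest first. Every original box lies in the triple of a selected one. Applying this to covers of compact subsets of $\{M_\ell h>t\}$ gives
$$|\{M_\ell h>t\}|\le3^iw\|h\|_1/t,\tag{III.6}$$
uniformly in $\ell$.

Statement (III.4) is true for a continuous function $g$ of compact support. For $h$, the upper limit of the error is thus at most $C_B\big(M_\ell|h-g|+|h-g|\big)(y)$, where $\ell$ depends only on $B$. Let $g\to h$ in $L_1$ and use (III.6). This proves (III.4) almost everywhere for rational boxes, and hence for all bounded boxes.

Next apply (III.6) with $t(1+\|\ell\|_\infty)^{i+1}$ in place of $t$, sum over $\ell$, and let $t\to\infty$. It follows that
$$\sup_\ell\,(1+\|\ell\|_\infty)^{-i-1}M_\ell h(y)<\infty$$
almost everywhere. Given $n$ and $J$, let $a$ be the shape of $n$ and put $\ell_j=\lceil\log_2(k_j|J_j|)\rceil$. The corresponding centered box contains $J$ and has volume at most $8^i|J|$. This proves (III.5). ∎

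### III.3 Moments of the Coverages

**Lemma 3:** For each $r\ge1$ there is a constant $C_{r,s}$ such that, for every density and every $x$,
$$E\prod_{i=1}^s(W_i+W_i^{-1})^r\le C_{r,s}\qquad\text{whenever }m_n\ge4r+2s.$$

**Proof:** Given specified order statistics, the samples between two of them are independent draws from the law conditioned on that interval. By induction, given the cuts of the first $i-1$ stages, the $N_{i-1}$ samples in the slab of $x$ are independent draws from $\mu$ conditioned on that slab.

Transform their $i$-th coordinates by the conditional distribution function. They become uniform on $(0,1)$, the point $x_i$ becomes a fixed point $u$, and $I_i$ becomes an interval of length $W_i/k_i$ whose closure contains $u$. This interval holds between $q/2$ and $q$ samples, where $q=N_{i-1}/k_i\ge4r$.

If $W_i<w$, at least $q/2$ samples lie within $w/k_i$ of $u$. If $W_i>w$, one of the two intervals of length $w/(2k_i)$ with endpoint $u$ lies in $(0,1)$ and holds at most $q$ samples. By (III.1), the conditional probabilities satisfy
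$$\Pr(W_i<w)\le(4ew)^{2r}\quad(4ew\le1),\qquad \Pr(W_i>w)\le2e^{-w/4}\quad(w\ge4).$$
The conditional expectation of $(W_i+W_i^{-1})^r$ is therefore bounded by a constant depending only on $r$. Successive conditioning completes the proof. ∎

### III.4 Proof of Sufficiency in Theorem 1

Assume (A) and (B). At almost every $x$ with $f(x)>0$, all the values $f_i(x^{(i)})$ are positive and finite, and Lemma 2 gives (III.2) with $\varphi_i=f_i(x^{(i)})$. Lemma 1 then gives convergence in probability, and with probability one under (C). For convergence in the mean, it suffices to show that each moment of $\hat f_n(x)$ is bounded for large $n$.

Apply the map $y\mapsto\frac12+\frac1\pi\arctan y$ to every coordinate. It carries bins to bins, shortens their sides, and preserves null sets and positivity of the density. The estimate can only increase. For the purpose of upper bounds, the density may therefore be assumed to vanish outside $(0,1)^s$.

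The strong density theorem [14] states that, at almost every point $y$ of a measurable set $S$, $|S\cap J|/|J|\to1$ as the diameter of a box $J\ni y$ tends to zero. Apply it to the sets $\{f_i>1/j\}$, $j=1,2,\dots$. For almost every $x$ with $f(x)>0$, there is then a $\gamma>0$ such that $\mu_i(J)\ge\gamma|J|$ for all small boxes $J\ni x^{(i)}$. Shrinking a box about $x^{(i)}$ by a fixed factor extends this, with a smaller $\gamma$, to all such boxes in the unit cube.

If the bin is unbounded, the estimate is zero. Otherwise put $\Lambda=\max_i|\log P_i|$, so that $|\log L_i|\le2\Lambda$. The lower bound just obtained and (III.5) give
$$\gamma P_i\le V_i\le C(1+\Lambda)^{s+1}P_i,\qquad i=1,\dots,s.$$
Since $V_i=W_1\cdots W_i$,
$$\Lambda\le\sum_i|\log W_i|+(s+1)\log(1+\Lambda)+C.$$
Hence $\Lambda\le2\sum_i|\log W_i|+C'$, and
$$\hat f_n(x)\le e^\Lambda\le C''\prod_i(W_i+W_i^{-1})^2 .$$
Lemma 3 bounds every moment of the right side for large $n$. ∎

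### III.5 Scalar Samples

For $s=1$ the points of convergence can be named. The next theorem contains Theorem 2 of [1] and settles both modes of convergence left open there.

**Theorem 2:** Let $s=1$, and let the distribution function $F$ have a finite derivative at $x$, possibly zero. Under (A), $E|\hat f_n(x)-F'(x)|^r\to0$ for every $r>0$. Under (A) and (C), $\hat f_n(x)\to F'(x)$ with probability one.

**Proof:** Differentiability gives (III.2) with $\varphi_1=F'(x)$. It also gives $\mu(I)\le C|I|$ for all intervals $I\ni x$, so that $\hat f_n(x)\le C/W_1$. Lemmas 1 and 3 apply. ∎

## CHAPTER IV. NECESSITY OF THE CONDITIONS

Each mode of convergence in Theorem 1 implies convergence in probability. This chapter shows that convergence in probability requires (A) and (B), and that convergence with probability one also requires (C).

### IV.1 Necessity of Condition (A)

Let $f$ be uniform on $(0,1)^s$, and let $x$ be an interior point.

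Suppose that $k_i(n)=k$ along a subsequence, and take $x_i<1/(2k)$. If $\hat f_n(x)\ne0$, there is a cut below $x_i$. More than a fraction $1/k$ of the samples in the slab then have $i$-th coordinate below $x_i$. By Markov's inequality, this has probability at most $kx_i<1/2$. Convergence thus fails on a set of positive measure.

Suppose next that all $k_i\to\infty$ but $m_n\le b$ along a subsequence. Since $n/K_{s-1}\to\infty$, Lemma 1 in dimension $s-1$ gives $P_{s-1}\to1$ in probability. (For $s=1$, $P_0=1$.) The last slab holds at most $bk_s$ samples. With conditional probability at least $(1-2/k_s)^{bk_s}\to e^{-2b}$, none of them has last coordinate within $1/k_s$ of $x_s$, and then $L_s\ge2$. Thus $\Pr(\hat f_n(x)\le2/3)$ does not tend to zero.

### IV.2 Necessity of Condition (B)

A density with large averages on suitable rectangles is needed. Its marginal must also be controlled, so that the bins keep the intended width.

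**Lemma 4:** Suppose that (B) fails. Then there are coordinates $u<v$ with the following property. For all integers $b\ge4$ and $n_0$, there are a function $g\ge0$ on the unit square and a subset $S$ of the square, of area at least $1-e^{-b}-4b^{-2}$, such that:

 i) $\int_0^1g(y,z)\,dz=1$ for every $y$;

 ii) for each point of $S$ there is an $n\ge n_0$ such that every rectangle $I\times J$ containing the point, with $k_u|I|$ and $k_v|J|$ in $[1/b,b]$, lies in the square and satisfies $\int_{I\times J}g\ge\frac b4|I||J|$.

**Proof:** For $u<v$, consider sequences of shapes along which coordinate $u$ strictly increases and coordinate $v$ strictly decreases. Suppose that their lengths are bounded for every pair $u<v$. Label each shape by the greatest lengths of such sequences ending at it, one length for each pair. There are finitely many labels, and incomparable shapes have different labels. This would give (B). Hence some pair $u<v$ admits arbitrarily long sequences.

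Let $N=b^2$. By thinning a long sequence, choose $n_1,\dots,n_N\ge n_0$ such that the integers
$$p_j=\lfloor\log_bk_u(n_j)\rfloor,\qquad q_j=\lfloor\log_bk_v(n_j)\rfloor$$
are at least $6$ and satisfy $p_{j+1}\ge p_j+9$ and $q_j\ge q_{j+1}+9$. Let $\xi_j$ be the base $b$ digit of $y$ in position $p_j-5$, and let $\eta_j$ be the digit of $z$ in position $q_j-5$. Define
$$T_j=\xi_1+\dots+\xi_j+\eta_j+\dots+\eta_N\pmod b,\qquad g=b^N\,\mathbf 1\{T_1=\dots=T_N=0\}.$$
For fixed $y$, the map $(\eta_j)\mapsto(T_j)$ is a bijection. The $T_j$ are therefore independent and uniform modulo $b$, which gives i).

Let $S$ consist of the points at which some $T_j$ is zero and at which, for every $j$,

- $y$ is farther than $b^{1-p_j}$ from all multiples of $b^{5-p_j}$, and
- $z$ is farther than $b^{1-q_j}$ from all multiples of $b^{5-q_j}$.

The complement of $S$ has area at most $(1-1/b)^N+4Nb^{-4}\le e^{-b}+4b^{-2}$.

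Take a point of $S$ with $T_j=0$, and let $n=n_j$. A rectangle as in ii) has
$$b^{-p_j-2}<|I|\le b^{1-p_j},\qquad b^{-q_j-2}<|J|\le b^{1-q_j}.$$
It lies in the square, and the digits $\xi_1,\dots,\xi_j,\eta_j,\dots,\eta_N$ are constant on it. At least a quarter of it is covered by whole cells of the grid with spacings $b^{-p_j-3}$ and $b^{-q_j-3}$. On each such cell the other $N-1$ digits are independent and uniform.

Given $T_j=0$, all the $T$'s vanish exactly when $\xi_{l+1}=\eta_l$ for $l=1,\dots,N-1$. These equations prescribe each of the other $N-1$ digits once. The average of $g$ on each cell is thus $b$, and ii) follows. ∎

Now assume that (A) holds and (B) fails. Take $g_t$ and $S_t$ from Lemma 4 with $b=8^t$ and $n_0=t$, and define on the unit cube
$$f(x)=\tfrac12+\sum_{t\ge2}2^{-t}g_t(x_u,x_v).$$
By i), this is a density, and each coordinate $i\ne v$ is uniform and independent of the preceding ones. Property (U) gives $L_i\to1$ in probability for $i\ne v$.

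By the Borel–Cantelli lemma, almost every $x$ in the cube has $(x_u,x_v)\in S_t$ for all large $t$. Consider the sample size supplied by ii). Suppose that $L_u\in[1/2,2]$ and $L_v\ge2^{-t}$. Then $I_v$ contains an interval $J\ni x_v$ with $k_v|J|=2^{-t}$, and
$$W_v\ge\frac{k_v}{|I_u|}\int_{I_u\times J}2^{-t}g_t\ge\frac{2^t}4 .$$
By Lemma 3, the probability of this tends to zero. Hence $L_v\to0$ in probability along these sample sizes. At almost every point of the cube, therefore, $\hat f_n(x)\to\infty$ in probability along a nonrandom subsequence depending on $x$.

### IV.3 Necessity of Condition (C)

Assume (A), and suppose that $\sum_ce^{-\varepsilon m(c)}=\infty$ for some $\varepsilon>0$. Let $f$ be uniform on the unit cube and let $x$ be any interior point. Suppose, for a contradiction, that $P_s\to1$ with probability one.

Condition on the first $s-1$ coordinates of all the samples. Then $P_{s-1}$ is a fixed sequence, $P_{s-1}L_s\to1$, and $L_s\to1$ in probability by (U). Hence $P_{s-1}\to1$ with probability one. Repeating the argument gives
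$$L_i\to1\quad\text{with probability one},\qquad i=1,\dots,s.\tag{IV.1}$$

Choose $\eta>0$ with $2\cdot4^s\eta^2\le\varepsilon$. Then choose $\delta=1/G$, with $G>4$ an integer, so that
$$(1+\eta)(1-2\delta)(1-4\delta)^s>1.\tag{IV.2}$$
Attach to the samples the arrival times $\tau_j$ of an independent Poisson process of rate one. The pairs $(\tau_j,X_j)$ form a Poisson process of unit intensity on $(0,\infty)\times(0,1)^s$.

Select one $n$ from each class $c$. For every integer vector $z$ with $-2G\le z_i<2G$ and $z_i\notin\{-1,0\}$, form the region
$$\{(\tau,y):\ \delta n<\tau\le(1-\delta)n,\quad z_i\delta<k_i(y_i-x_i)<(z_i+1)\delta\ \text{ for all }i\}.$$
Apart from finitely many classes, the number of points in each region is Poisson with mean $\lambda=(1-2\delta)\delta^sm_n$. Let $E_c$ be the event that every region of class $c$ holds at least $(1+\eta)\lambda$ points.

Since $(1+\eta)\log(1+\eta)-\eta\le\eta^2/2$, Cramér's theorem shows that a single region does so with probability at least $e^{-\eta^2\lambda}$ when $\lambda$ is large. The regions are disjoint, and there are at most $(4/\delta)^s$ of them. Thus, for all but finitely many $c$,
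$$\Pr(E_c)\ge e^{-4^s\eta^2m_n}\ge e^{-\varepsilon m(c)}.$$

Choose an integer $D$ with $2^{D-1}\ge2/\delta$, and sort the classes by their residues modulo $D$ in all coordinates. In one of the resulting families, $\sum\Pr(E_c)=\infty$. The regions of a class satisfy $\delta n<\tau<n$ and $\delta<k_i|y_i-x_i|<2$, so distinct classes of this family have disjoint regions. Their events are independent, and infinitely many of them occur with probability one.

By the strong law, for large $n$ every sample with $\tau_j\le(1-\delta)n$ has $j\le n$. By (IV.1), for large $n$ each rescaled side of the bin contains at least $G-4$ of the intervals $(z_i\delta,(z_i+1)\delta)$. On $E_c$, therefore, (IV.2) gives
$$N_s\ge(G-4)^s(1+\eta)\lambda>m_n.$$
This contradicts (II.2), and the proof of Theorem 1 is complete. ∎

## CHAPTER V. POINTS OF ZERO DENSITY

Theorem 1 retains the condition $f(x)>0$ of [1]. This chapter shows that the need for it depends on the dimension.

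**Theorem 3:** For $s\le2$, Theorem 1 remains true with the words "with $f(x)>0$" deleted. For each $s\ge3$, there are a density $f$ and bin numbers satisfying (A), (B) and (C) such that $\hat f_n(x)$ fails to converge to zero in probability on a subset of $\{f=0\}$ of positive measure.

### V.1 Proof for One and Two Dimensions

Only sufficiency needs proof, and Theorem 2 covers $s=1$. Let $s=2$ and assume (A) and (B). Only upper bounds are required, so the density may be assumed to vanish outside the unit square, as in Section III.4.

Define
$$\rho(y)=\inf\{\mu_1(I)/|I|:\ y\in I\subset(0,1),\ I\text{ an open interval}\}.$$
A compact subset of $\{\rho<t\}$ is covered by finitely many intervals with $\mu_1(I)<t|I|$. These can be chosen so that no point lies in more than two of them. Hence $\mu_1\{\rho<t\}\le2t$. It follows that
$$h(y_1,y_2)=f(y_1,y_2)\,\rho(y_1)^{-1/2},$$
taken as zero where $\rho(y_1)=0$ and outside the square, is integrable.

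Almost every $x$ in the square with $f(x)=0$ has the following properties:

- the marginal distribution function $F_1$ has the finite derivative $f_1(x_1)$ at $x_1$;
- (III.4) holds for $f$ at $x$;
- (III.5) holds for $h$ at $x$.

Fix such an $x$. If $F_1(x_1)$ is $0$ or $1$, the bin is unbounded with probability one and the estimate is zero. So assume $0<F_1(x_1)<1$.

*Moments.* For a bounded bin, $\rho\le W_1/P_1$ on $I_1$. Thus (III.5) gives
$$V_2\le C(W_1/P_1)^{1/2}(1+|\log P_1|)^3(1+|\log P_2|)^3P_2 .$$
Differentiability of $F_1$ gives $W_1\le CP_1$, so
$$P_1^{-1/2}(1+|\log P_1|)^3\le C(1+1/W_1).$$
Also $(1+|\log P_2|)^3P_2\le CP_2^{1/2}$ when $P_2\le1$. Consequently
$$\hat f_n(x)\le1+CW_1(1+1/W_1)^2(W_1W_2)^{-2}.$$
By Lemma 3, each moment is bounded for large $n$.

*Convergence.* If $f_1(x_1)>0$, Lemma 1 applies with $\varphi_2=0$. Suppose that $f_1(x_1)=0$. Conditions (A) and (C) each pass to the first coordinate. Apply the scalar case of Lemma 1 to the first coordinates of the samples and to their uniform images under $F_1$. This gives
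$$L_1\to\infty,\qquad W_1\to1\tag{V.1}$$
in probability, and with probability one under (C).

Fix $R\ge1$, and let $n$ be in class $c$. If $P_2\le R$, $W_1\le2$ and $2^\ell\le L_1<2^{\ell+1}$, the bin lies in the nonrandom set
$$H_{c,\ell}=\{y\in(0,1)^2:\ |y_1-x_1|<2^{\ell+1-c_1},\ |y_2-x_2|<R2^{-\ell-c_2},\ \rho(y_1)\le2^{1-\ell}\}.$$
By (III.5) for $h$, there is an $\ell_0\ge1$, independent of $c$, such that for $\ell\ge\ell_0$,
$$\mu(H_{c,\ell})\le C_R\,2^{-\ell/2}(1+\ell)^3\,2^{-c_1-c_2}\le\frac{2^{-\ell/3}}{16e}\,2^{-c_1-c_2}.$$
For large $n$ the bin holds at least $m_n-4\ge m(c)/8$ samples. By (III.1), the probability that some $H_{c,\ell}$ with $\ell\ge\ell_0$ holds at least $m(c)/8$ of the first $2^{c_0+1}$ samples is at most
$$\sum_{\ell\ge\ell_0}2^{-\ell m(c)/24}\le2\cdot2^{-m(c)/24},$$
once $m(c)\ge24$. This bound tends to zero under (A) and is summable over $\mathcal C$ under (C). Together with (V.1), it gives $P_2\to\infty$ in the required sense. ∎

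### V.2 Example in Three or More Dimensions

Let $s=3$. The first coordinate will be uniform on $(0,1)$. Initially the other two are independent of it and uniform on $(2,3)^2$. Stage $t=1,2,\dots$ changes their conditional law on finitely many short intervals of the first axis, called slots. Different values of $k_1$ will select different sets of slots, so that the same mass serves bins of many different heights.

*Construction of a stage.* Take $\delta=2^{-d}\le2^{-t-3}$, $N=8/\delta$, $M=2^{N+2}$, and a large $Q=2^q$. Divide $(0,1)$ into $Q$ equal periods, and use only the periods that meet no earlier slot.

Divide each used period into $4M$ equal pieces. Label the first $M$ pieces $M,M-1,\dots,1$ from left to right, and call them the left pieces. Label the last $M$ pieces in the same way, and call them the right pieces. At the center of each labeled piece put a slot of length $\delta/(MQ)$. The slots of the stage have total length at most $2\delta$, so all stages together use length at most $1/4$. For large $Q$, the used periods therefore have total length at least $1/2$.

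On a slot with label $j$, let the second coordinate be uniform on $((j-1)/M,j/M)$. Independently, let the third coordinate be uniform on $(2,3)$ for a right slot and have law $\nu_j$ for a left slot. Here $\nu_j$ is uniform on the numbers in $(0,1)$ whose binary digits in the positions
$$q+1,\dots,q+d\qquad\text{and}\qquad q+d+3r\quad(1\le r\le N)$$
agree with a string $\sigma_j$.

*Choice of the strings.* Let $x_2\in(1/4,3/4)$ not be a multiple of $1/M$, and put $i=\lceil Mx_2\rceil$. For $x_3\in(0,1)$, call $(x_2,x_3)$ good if there are $r\le N$ and $j$ such that:

 i) $2^{r-1}\le i-j<2^r$;

 ii) $x_3$ agrees with $\sigma_j$ in the prescribed positions up to $q+d+3r$;

 iii) the next two digits of $x_3$ are $01$ or $10$.

Choose $x_3$ and the strings independently and uniformly. For a given $r$, some $j$ satisfies i) and ii) with probability $1-(1-\delta2^{-r})^{2^{r-1}}\ge\delta/4$. Independently, iii) has probability $1/2$. Different values of $r$ involve different strings and different digits in iii), so they give independent events. The point is thus good with probability at least $1-(1-\delta/8)^N>1/2$. Fix strings for which the good set has area at least $1/4$.

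For a good point, with its $i$, $j$ and $r$, bin numbers are now chosen. For the moment the cuts are placed at the true quantiles of the law obtained after stage $t$.

*First side.* For irrational $x_1$ there is a $T$ such that, as $k$ runs over any $T$ consecutive integers, the fractional parts $\{kx_1\}$ come within $1/(100M)$ of every point of $[0,1]$. One $T$, independent of $Q$, serves for all $x_1$ outside a set of measure $1/8$. Take such an $x_1$ in the middle half of a used period.

Let $\Delta$ run from the left end of left piece $j$ to the right end of right piece $i+1$. Then $11/16<Q|\Delta|<3/4$. Among the $T$ integers following $1/|\Delta|$, choose $k_1$ so that $\{k_1x_1\}$ is within $1/(100M)$ of the relative position of $x_1$ in $\Delta$. If $Q$ is large in terms of $T$ and $M$, then $Q\le k_1<2Q$, and the cuts adjacent to $x_1$ are within $1/(50MQ)$ of the ends of $\Delta$. Thus $I_1$ contains the left slots $1,\dots,j$ and the right slots $i+1,\dots,M$, and meets no other slot. Also $L_1=1$.

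*Second side.* In this slab each slot has conditional mass $\omega=k_1\delta/(MQ)\in[\delta/M,2\delta/M]$. The conditional mass below $x_2$ is $j\omega\le1/8$. As $k_2$ runs over the integers in $[M/\delta,3M/\delta]$, the number $k_2j\omega$ advances by at least $2$, in steps of at most $1/8$. Choose $k_2$ with $\{k_2j\omega\}\in[1/2,3/4]$.

Since $1/k_2\le\omega$, the cuts adjacent to $x_2$ lie inside $((j-1)/M,j/M)$ and $(i/M,(i+1)/M)$. Hence $|I_2|\le2^{r+1}/M$, and at least half the mass of $I_1\times I_2$ comes from left slot $j$.

*Third side.* By ii) and iii), $x_3$ lies in the middle half of a dyadic interval of length $\delta8^{-r}/Q$. Each quarter of this interval has $\nu_j$-mass $4^{-r-1}/Q$. Take $k_3=4^{r+2}Q$. Both outer quarters then have conditional mass at least $2/k_3$, so each contains a cut. Therefore
$$P_3\le\frac{3M}{\delta}\cdot\frac{2^{r+1}}M\cdot4^{r+2}Q\cdot\frac{\delta8^{-r}}Q=96.\tag{V.2}$$
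This holds on a subset $S_t$ of the unit cube of measure at least $(\frac14-\frac18)\cdot\frac14=\frac1{32}$, with a vector $(k_1,k_2,k_3)$ depending on $x$.

*Passage to samples.* Stage $t$ involves finitely many vectors and bins. The first two pairs of cuts lie inside intervals on which the relevant conditional density is positive, and the mass bound for the third side has a factor $2$ to spare. Hence there is an $\varepsilon_t>0$ with the following property. If $n\ge1/\varepsilon_t$ and the empirical measure is within $\varepsilon_t$ of the stage $t$ law on every box, then (V.2) holds for the sample bins with $100$ in place of $96$.

Choose the stages successively so that, for each $t$, the later values of $\delta$ sum to less than $\varepsilon_t/4$. The final law then has a density $f$ and differs from the stage $t$ law by less than $\varepsilon_t/2$ on every Borel set. By the Glivenko–Cantelli theorem, there is an $n_t$ such that
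$$\Pr\big(\hat f_n(x)\ge1/100\big)\ge1/2\tag{V.3}$$
whenever $x\in S_t$, $n\ge n_t$, and the vector chosen for $x$ is used.

*The sequence of bin numbers.* The parameters can also be chosen so that every vector of stage $t+1$ exceeds every vector of stage $t$ in all coordinates. List the vectors stage by stage. Keep each vector of stage $t$ in use until $n$ exceeds both $n_t$ and the square of $K_s$ for the next vector. Then eventually $m_n\ge\sqrt n$, so (A) and (C) hold. Within a stage, $c_1$ is constant and $c_2$ takes at most two values. The shapes therefore form at most two chains, and (B) holds.

The points belonging to infinitely many $S_t$ form a set of measure at least $1/32$. At such a point (V.3) holds for infinitely many $n$. Moreover $x_1$ lies in no slot and $x_2<1$, so $f(x)=0$.

For $s>3$, append independent coordinates uniform on $(0,1)$, take $k_i=k_1$ for $i>3$ in forming the sequence, and use (U). ∎

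## CHAPTER VI. CONVERGENCE OF THE ESTIMATED SPRT

Let two pattern classes have densities $f$ and $g$, each estimated from $n$ training samples. Let the observations $Y_1,Y_2,\dots$ be drawn from either class, independently of the training samples. Theorem 3 of [1] gives convergence in probability of the estimated likelihood ratio for smooth scalar densities. The preceding chapters give the following form.

**Theorem 4:** Let the bin numbers of both estimates satisfy (A), (B) and (C). Suppose that $s\le2$, or that the sets $\{f>0\}$ and $\{g>0\}$ agree up to a null set. Then with probability one, for every $t$,
$$\prod_{j=1}^t\frac{\hat g_n(Y_j)}{\hat f_n(Y_j)}\longrightarrow\prod_{j=1}^t\frac{g(Y_j)}{f(Y_j)}\qquad\text{in }[0,\infty].$$
Fix two positive, finite thresholds. With probability one, if the true SPRT stops without its ratio ever equaling a threshold, then for all large $n$ the estimated SPRT stops at the same observation with the same decision.

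**Proof:** By Theorems 1 and 3 and Fubini's theorem, with probability one both estimates converge to the true densities at every $Y_j$. The density of the class generating the observations is positive at every $Y_j$, so the ratios converge. The stopping time and the decision are determined by finitely many strict inequalities, which persist for large $n$. ∎

## CHAPTER VII. CONCLUSION

### VII.1 Summary

Under (A) and (B), the random bin estimate converges in the mean of every order, for every density, at almost every point of positive density. Adding (C) gives convergence with probability one, and none of the conditions can be weakened. The customary choice of about $\sqrt n$ bins, with equal numbers of cuts in all coordinates, satisfies all three.

### VII.2 Questions for Future Work

i) For $s\ge3$, the sequences of bin numbers that also give convergence almost everywhere on $\{f=0\}$ have not been characterized. The example of Section V.2 does not decide the case $k_1=\dots=k_s$.

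ii) Each coordinate is cut only once here, and the bin numbers are nonrandom. Partitions that return to a coordinate, such as median trees, and bin numbers chosen from the samples are not covered.
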